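# Sharp Lipschitz Bounds for Normalized Self-Attention Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Dividing attention scores by a suitable scalar makes an attention layer globally Lipschitz. For $n$ inputs, $m$ outputs and score scale $\alpha$, Dasoulas, Scaman and Virmaux bounded the resulting Lipschitz constant by $e^{\alpha}\sqrt{m/n}+\sqrt8\,\alpha$. We show that the dependence on $\alpha$ is linear for every layer in their class that attends uniformly when all its inputs are equal. The constant is then at most $\sqrt{m/n}+6\alpha$, even without their boundedness assumption on the scores, and the optimal coefficient of $\alpha$ tends to $9/2$ as $n\to\infty$. The proof uses a metric of hyperbolic type in which every input lies within distance $\log(4n)$ of a constant one. For the full original class we obtain the bound $\cosh(\alpha)\sqrt{m/n}+2\alpha$ and show that it is attained. Finally, we determine the worst-case constants of the three versions of LipschitzNorm up to $O(n^{-1/2})$. For the Transformer version the constant is $2+O(n^{-1/2})$, where the previous bound was about $10.55$.

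## 1 Introduction

Attention layers are the main component of Transformers (Vaswani et al., 2017) and of graph attention networks (Veličković et al., 2018). Their Lipschitz constant limits how much they can amplify a perturbation or a gradient. For standard dot-product self-attention this constant is infinite (Kim et al., 2021). Dasoulas et al. (2021) gave three conditions, recalled as (1)–(3) in Sec. 3.3, under which a scalar normalization of the scores makes it finite. Their main result, their Theorem 2, is the bound

$$L_F(\mathrm{Att})\le e^{\alpha}\sqrt{m/n}+\sqrt8\,\alpha. \tag{$*$}$$

They also introduced LipschitzNorm, a normalization that meets the conditions.

The exponential factor limits the use of $(*)$. For a single input to receive a constant share of the attention, the scores must be of order $\log n$. When $m=n$, the bound is then a power of $n$.

In this work, we prove that the exponential can only come from a preference among positions that is present even when all inputs are equal. We call a layer *unbiased* if it has no such preference. The table lists our upper bounds. Each comes with a construction showing that its leading constants are optimal.

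| Setting | Dasoulas et al. (2021) | This work |
|---|---|---|
| (1)–(3) | $(*)$ | $\cosh(\alpha)\sqrt{m/n}+2\alpha$ |
| (2)–(3), unbiased | $(*)$, assuming also (1) | $\sqrt{m/n}+\min\{6,\frac92+\frac{10}{\log n}\}\alpha$ |
| LipschitzNorm, Lipschitz scores | $(*)$ | $\sqrt{m/n}+2\alpha+O_\alpha(n^{-1/2})$ |
| LipschitzNorm, linear, $\alpha=1$ | $e\sqrt{m/n}+\sqrt8$ | $\sqrt{m/n+1}+O(n^{-1/2})$ |
| LipschitzNorm, Transformer, $\alpha=1$, $m=n$ | $e^{\sqrt3}+2\sqrt6$ | $2+O(n^{-1/2})$ |

Sec. 2 reviews earlier work and Sec. 3 fixes the definitions. Sec. 4 contains the general theorems, and Sec. 5 treats LipschitzNorm. Sec. 6 gives consequences for deep and graph models. All proofs are in the supplementary material.

## 2 Related Work

**Attention and Lipschitz Continuity:** The closest work is Dasoulas et al. (2021). We use their framework, their normalizations, and their splitting of the derivative into a value term and a score term. We know of no earlier improvement of $(*)$ and of no matching lower bound in their setting.

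Unnormalized attention on bounded domains was studied by Vuckovic et al. (2021) and Castin et al. (2024). The latter show that, for long enough sequences, its Lipschitz constant does grow exponentially with the size of the scores. Bounded scores alone therefore cannot give a linear bound. Their examples consist of two clusters of inputs, as do ours. Other authors obtain Lipschitz continuity by changing the layer (Kim et al., 2021; Qi et al., 2023; Furuya et al., 2026).

**Sensitivity of the Softmax:** The softmax Jacobian has spectral norm at most $1/2$; see Yudin et al. (2025) and Nair (2025). Emadi (2026) computed its $\ell_\infty\to\ell_1$ norm as $4\max_E p(E)(1-p(E))$ by a reduction to sign vectors. We use the same reduction on the way to the constant $9/2$.

**Classical Tools:** The first inequality of Lemma 2 is a case of the Pólya–Szegő, or Kantorovich, inequality (Pólya & Szegő, 1925). The metric of Sec. 4 is modeled on the quasihyperbolic metric of Gehring & Palka (1976), with the largest input norm in place of the distance to the boundary.

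## 3 Notations and Definitions

### 3.1 Basic Notations

Throughout, $n\ge2$, $m,d\ge1$ and $\alpha>0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and spectral norms, and $\|\cdot\|_\infty$ for the largest absolute entry. For $X\in\mathbb R^{d\times n}$ with columns $x_j$, and $M\in\mathbb R^{m\times n}$ with rows $M_i$ (treated as column vectors), let

$$R(X)=\max_j|x_j|,\qquad \|M\|_{(2,\infty)}=\Big(\sum_i\|M_i\|_\infty^2\Big)^{1/2}.$$

For a probability vector $p$, let $J_p=\mathrm{diag}(p)-pp^\top$, so that $a^\top J_pb=\mathrm{Cov}_p(a,b)$. The uniform probability vector is $\bar p=\mathbf 1/n$. Constants in $O_\alpha(\cdot)$ depend only on $\alpha$.

### 3.2 Lipschitz Continuity

$L_F(f)$ is the Lipschitz constant of $f$ for the Frobenius norms. The operator norm $\|\mathbf Df_X\|$ of a derivative uses the Frobenius norm on inputs and outputs, except that scores are measured in the $(2,\infty)$-norm.

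We use two standard facts. First, if $f$ is continuous, and locally Lipschitz outside a finite union of proper subspaces, then $L_F(f)$ is the essential supremum of $\|\mathbf Df_X\|$. Second, $L_F(f)$ bounds the norm of every one-sided derivative in a direction of norm at most one.

### 3.3 Attention Models

A score function $g$ with values in $\mathbb R^{m\times n}$ defines the layer

$$\mathrm{Att}(X)=X\,S(X)^\top,\qquad S(X)=\mathrm{softmax}(g(X)),$$

where the softmax acts on each row. We write $g_i$ and $p_i$ for the rows of $g(X)$ and $S(X)$. Uniform weights give the linear map $\mathrm{Mean}(X)=X\bar S^\top$, where every row of $\bar S$ is $\bar p$. Its norm is $\sqrt{m/n}$.

A *constant input* is a matrix $x\mathbf 1^\top$ with $x\ne0$. Every layer agrees with $\mathrm{Mean}$ on constant inputs, so $L_F(\mathrm{Att})\ge\sqrt{m/n}$ always holds.

A *normalized* score is $g=\tilde g/c$, where $\tilde g$ and the scalar function $c>0$ are locally Lipschitz on $\Omega=\mathbb R^{d\times n}\setminus\{0\}$. Setting $\mathrm{Att}(0)=0$ makes the layer continuous. The conditions of Dasoulas et al. (2021) are the following.

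1. $\|\tilde g(X)\|_\infty\le\alpha\,c(X)$.
2. $R(X)\,\|\mathbf D\tilde g_X\|\le\alpha\,c(X)$.
3. $R(X)\,\|\mathbf Dc_X\|\,\|\tilde g(X)\|_{(2,\infty)}\le\alpha\,c(X)^2$.

We read them almost everywhere, as is needed for LipschitzNorm itself.

The layer is **unbiased** if $S(X)=\bar S$ for every constant input $X$. This holds whenever $\tilde g(X)_{ij}$ has the form $f_i(x_j,X)$, whatever the normalization $c$. It thus holds for linear, dot-product and graph attention scores without positional terms.

## 4 The Lipschitz Constant of Normalized Attention

**Derivative of Attention Models:** The score term of the derivative is a covariance. This observation sharpens Lemma 1 of Dasoulas et al. (2021).

**Lemma 1.** *Wherever $g$ is differentiable,*
$$\|\mathbf D\mathrm{Att}_X\|\le\|S(X)\|_*+R(X)\|\mathbf Dg_X\|,$$
$$\|\mathbf D(\mathrm{Att}-\mathrm{Mean})_X\|\le\|S(X)-\bar S\|_*+R(X)\|\mathbf Dg_X\|.$$
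*Under (2) and (3), $R(X)\|\mathbf Dg_X\|\le2\alpha$ almost everywhere.*

**Uniformity of the Softmax Probabilities:** Define
$$T_n=\operatorname{arcosh}\sqrt n\le\tfrac12\log(4n).$$
The next lemma shows that scores must be of order $T_n$ to move the softmax by a constant in Euclidean norm.

**Lemma 2.** *Let $s\in\mathbb R^n$, $p=\mathrm{softmax}(s)$ and $t=\frac12(\max_js_j-\min_js_j)$. Then*
$$|p|\le\frac{\cosh t}{\sqrt n},\qquad |p-\bar p|\le\frac{\sinh t}{\sqrt n},\qquad |p-\bar p|\le\frac{\tanh T_n}{T_n}\,t.$$

These two lemmas give the best bound under the original assumptions.

**Theorem 1.** *Under (1)–(3),*
$$L_F(\mathrm{Att})\le\cosh(\alpha)\sqrt{m/n}+2\alpha.$$
*If $n/(1+e^{2\alpha})$ is an integer, then for all $m$ and $d$ some layer satisfying (1)–(3) attains equality. For every fixed $\alpha$, the bound is attained up to a factor $1-o(1)$ as $n\to\infty$.*

**Distance to the Constant Inputs:** To remove the exponential, we integrate conditions (2) and (3) along paths. For $X,X'\in\Omega$, let
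$$\delta(X,X')=\inf\int_0^1\frac{\|\dot Y(s)\|_F}{R(Y(s))}\,ds,$$
where the infimum is over piecewise smooth paths $Y$ in $\Omega$ from $X$ to $X'$. A locally Lipschitz map $f$ is $\beta$-Lipschitz for $\delta$ exactly when $R(X)\|\mathbf Df_X\|\le\beta$ almost everywhere. By Lemma 1, the scores are therefore $2\alpha$-Lipschitz for $\delta$.

A straight path to a constant input may have length of order $\sqrt n$. There is a much shorter route: enlarge one input vector, move the others while it is large, and shrink it again.

**Lemma 3.** *Every $X\in\Omega$ is within $\delta$-distance $2T_n$ of a constant input. Conversely, let $n\ge3$ and $X=\nu\sigma^\top$, where $|\nu|=1$, $\sigma\in\{\pm1\}^n$ and $|\sum_j\sigma_j|\le1$. Then $X$ is at distance at least $\log n-2\log\log n$ from every constant input.*

**A Linear Bound:** The factor $T_n$ in Lemma 3 cancels the one in Lemma 2. For an unbiased layer this gives $\|S(X)-\bar S\|_F\le4\alpha$ at every input, and Lemma 1 then gives the coefficient $6$. A finer argument uses the fact that a row concentrated on one input is insensitive to its scores. It leads to our main result.

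**Theorem 2.** *Let $\kappa_n=\min\{6,\ \frac92+\frac{10}{\log n}\}$. Every unbiased layer satisfying (2) and (3) has $L_F(\mathrm{Att}-\mathrm{Mean})\le\kappa_n\alpha$. Hence*
$$\sqrt{m/n}\ \le\ L_F(\mathrm{Att})\ \le\ \sqrt{m/n}+\kappa_n\alpha.$$
*Conversely, there is a sequence $\varepsilon_n\to0$ such that, whenever $\log n\le\alpha\le\sqrt m/4$, some unbiased layer satisfying (1)–(3) has*
$$L_F(\mathrm{Att})\ge(9/2-\varepsilon_n)\,\alpha.$$

The upper bound does not need (1). Taking $m=n$ in the lower bound shows that $9/2$ cannot be reduced, even when (1) is assumed. For $m=n$ and $\alpha=\log n$, the bound $(*)$ exceeds $n$, while the worst case over unbiased layers is $(9/2+o(1))\log n$.

**Biased Layers:** For a general layer, the attention matrices at constant inputs determine the Lipschitz constant up to an error linear in $\alpha$.

**Theorem 3.** *Assume (2) and (3), and let $\rho=\sup_{x\ne0}\|S(x\mathbf 1^\top)\|_*$. Then*
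$$\rho\le L_F(\mathrm{Att})\le\rho+\big(2+\sqrt2\log(4n)\big)\alpha.$$

## 5 Sharp Constants for LipschitzNorm

We now turn to the three normalizations of Dasoulas et al. (2021). They take $\alpha=1$ in the last two, and we keep $\alpha$ free. In each case we give a bound that is linear in $\alpha$ for all $n$, and a bound that is sharp for large $n$.

**Lipschitz Scores:** Let $\tilde g$ have Lipschitz constant $\Lambda>0$ from the Frobenius norm to the $(2,\infty)$-norm, and let
$$g(X)=\frac{\alpha\,\tilde g(X)}{\max\{\|\tilde g(X)\|_{(2,\infty)},\ \Lambda R(X)\}}.$$
This layer need not be unbiased.

**Theorem 4.** *This layer satisfies $L_F(\mathrm{Att}-\mathrm{Mean})\le\sqrt8\,\alpha$ and*
$$L_F(\mathrm{Att})\le\sqrt{m/n}+2\alpha+\sinh(\alpha)/\sqrt n.$$
*For a suitable affine $\tilde g$, $L_F(\mathrm{Att})\ge\sqrt{m/n}+2\alpha-O_\alpha(1/n)$.*

In particular, $(*)$ holds for this layer with the factor $e^\alpha$ deleted.

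**Linear Score Function:** For a fixed nonzero $Q\in\mathbb R^{d\times m}$, let
$$g(X)=\frac{\alpha\,Q^\top X}{\|Q\|_F\,R(X)}.$$

**Theorem 5.** *This layer satisfies $L_F(\mathrm{Att}-\mathrm{Mean})\le\sqrt8\,\alpha$ and*
$$L_F(\mathrm{Att})\le\sqrt{m/n+\alpha^2}+3\alpha e^\alpha/\sqrt n.$$
*If all columns of $Q$ are equal, then $L_F(\mathrm{Att})\ge\sqrt{m/n+\alpha^2}-O_\alpha(n^{-1/2})$.*

**Transformer Case:** The input is now a triple $(Q,K,V)$ with $Q\in\mathbb R^{d\times m}$ and $K,V\in\mathbb R^{d\times n}$, measured in the joint Frobenius norm. Let $u=\|Q\|_F$, $v=R(K)$ and $w=R(V)$. The layer is
$$\mathrm{Att}=V\,\mathrm{softmax}(g)^\top,\qquad g=\frac{\alpha\,Q^\top K}{\max\{uv,uw,vw\}},$$
with $g=0$ when the denominator vanishes. Here $\mathrm{Mean}$ acts on $V$.

**Theorem 6.** *This layer satisfies $L_F(\mathrm{Att}-\mathrm{Mean})\le\sqrt8\,\alpha$ and*
$$\sqrt{m/n+3\alpha^2}-O_\alpha(n^{-1/2})\le L_F(\mathrm{Att})\le\sqrt{m/n+3\alpha^2}+3\alpha e^\alpha/\sqrt n.$$

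For $m=n$ and $\alpha=1$, the constant is at most $\min\{3.83,\ 2+8.2/\sqrt n\}$ and tends to $2$. This quantity can replace the factor $11$ in the multi-head bound of Dasoulas et al. (2021).

## 6 Gradient Growth in Deep and Graph Models

Consider $M$ composed unbiased layers with $m=n$ that satisfy (2) and (3). By Theorem 2, they amplify gradients by at most $(1+6\alpha)^M$. The corresponding estimate from $(*)$ is $(e^\alpha+\sqrt8\alpha)^M$.

On graphs, the normalization is applied to each neighborhood separately. Node $i$ has a nonempty neighborhood $N_i$ and applies its own single-output layer to $(x_j)_{j\in N_i}$. Let $P_{ij}=1/|N_i|$ for $j\in N_i$, and $P_{ij}=0$ otherwise. Let $\Delta$ be the largest number of neighborhoods that contain a given node.

**Corollary 1.** *If the layer at each node is unbiased and satisfies (2) and (3), then the whole graph layer has Lipschitz constant at most*
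$$\|P\|_*+6\alpha\sqrt\Delta.$$
*If each node uses a layer from Theorem 4 or 5, the bound holds with $\sqrt8$ in place of $6$. The order $\sqrt\Delta$ cannot be improved.*

## 7 Conclusion

We showed that the Lipschitz constant of normalized attention is linear in the score scale for unbiased layers, with optimal asymptotic coefficient $9/2$. We also found the optimal bound for the whole class of Dasoulas et al. (2021) and the limiting constants of LipschitzNorm. The best coefficient in Theorem 2 for a given finite $n$ remains open.

The proof also shows what the normalization costs. In an unbiased layer satisfying (2) and (3), at most $16\alpha^2/\epsilon^2$ attention rows can be at Euclidean distance $\epsilon$ or more from uniform, however long the sequence is.

## References

Castin, V., Ablin, P., and Peyré, G. How smooth is attention? *ICML*, 2024.

Dasoulas, G., Scaman, K., and Virmaux, A. Lipschitz normalization for self-attention layers with application to graph neural networks. *ICML*, 2021.

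Emadi, S. M. Exact attention sensitivity and the geometry of transformer stability. arXiv:2602.18849, 2026.

Furuya, T., Murari, D., and Schönlieb, C.-B. Approximation theory for Lipschitz continuous transformers. arXiv:2602.15503, 2026.

Gehring, F. W. and Palka, B. P. Quasiconformally homogeneous domains. *J. Analyse Math.*, 30, 1976.

Kim, H., Papamakarios, G., and Mnih, A. The Lipschitz constant of self-attention. *ICML*, 2021.

Nair, P. Softmax is 1/2-Lipschitz: A tight bound across all $\ell_p$ norms. arXiv:2510.23012, 2025.

Pólya, G. and Szegő, G. *Aufgaben und Lehrsätze aus der Analysis I*. Springer, 1925.

Qi, X., Wang, J., Chen, Y., Shi, Y., and Zhang, L. LipsFormer: Introducing Lipschitz continuity to vision transformers. *ICLR*, 2023.

Vaswani, A., et al. Attention is all you need. *NeurIPS*, 2017.

Veličković, P., et al. Graph attention networks. *ICLR*, 2018.

Vuckovic, J., Baratin, A., and Tachet des Combes, R. On the regularity of attention. arXiv:2102.05628, 2021.

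Yudin, N., Kudriashov, S., Gaponov, A., and Rakhuba, M. Pay attention to attention distribution: A new local Lipschitz bound for transformers. arXiv:2507.07814, 2025.

---

# Supplementary material

## A Proofs

Below, $\nu$ is a fixed unit vector of $\mathbb R^d$ and $\mathbf e_1$ is the first basis vector of $\mathbb R^n$. A dot denotes a derivative, possibly one-sided, in the direction $H$. We write
$$t_i=\tfrac12\big(\max_jg_{ij}-\min_jg_{ij}\big),\qquad \mathbf t=(t_1,\dots,t_m).$$
Note that $|\mathbf t|\le\|g(X)\|_{(2,\infty)}$.

### A.1 Proof of Lemma 1

The Jacobian of the softmax is $J_p$. So the $i$-th column of the derivative of $\mathrm{Att}$ is
$$Hp_i+XJ_{p_i}\dot g_i. \tag{A1}$$
For any unit vector $y$, the entries of $X^\top y$ are at most $R(X)$ in absolute value. Applying Cauchy–Schwarz to $y^\top XJ_pb=\mathrm{Cov}_p(X^\top y,b)$ gives
$$|XJ_pb|\le R(X)\sqrt{\mathrm{Var}_p(b)}\le R(X)\|b\|_\infty. \tag{A2}$$
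The second terms in (A1) therefore form a matrix of Frobenius norm at most $R(X)\|\dot g\|_{(2,\infty)}$. The first terms form $HS^\top$, which becomes $H(S-\bar S)^\top$ after subtracting $\mathrm{Mean}$. This proves both inequalities.

Now let $\|H\|_F=1$, and put $B=R(X)\mathbf D\tilde g_X(H)/c(X)$ and $\eta=R(X)\mathbf Dc_X(H)/c(X)$. The quotient rule and conditions (2) and (3) give
$$R(X)\,\dot g=B-\eta\,g(X),\qquad\|B\|_{(2,\infty)}\le\alpha,\qquad|\eta|\,\|g(X)\|_{(2,\infty)}\le\alpha. \tag{A3}$$
The last claim follows. ∎

We will also use
$$\mathrm{Var}_p(b)\le\min\{\tfrac12,\ \|p\|_\infty\}\,|b|^2. \tag{A4}$$
This holds because the variance is at most $\frac14(\max b-\min b)^2$ and at most $\sum_jp_jb_j^2$.

### A.2 Proof of Lemma 2

Shift $s$ so that $z_j=e^{s_j}\in[e^{-t},e^t]$. Then $(e^t-z_j)(z_j-e^{-t})\ge0$, that is, $z_j^2\le2z_j\cosh t-1$. If $\mu$ is the average of the $z_j$, it follows that
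$$n|p|^2=\frac{\sum_jz_j^2}{n\mu^2}\le\frac{2\cosh t}{\mu}-\frac1{\mu^2}\le\cosh^2t.$$
The second inequality follows from $|p-\bar p|^2=|p|^2-1/n$.

For the third, suppose first that $t\le T_n$. By convexity, $\sinh t\le(t/T_n)\sinh T_n$, and $\sqrt n=\cosh T_n$, so the second inequality gives the claim. If $t\ge T_n$, use $|p-\bar p|\le\sqrt{1-1/n}=\tanh T_n$. ∎

### A.3 Proof of Theorem 1

By (1), $t_i\le\alpha$. Lemma 2 gives $\|S\|_*\le\|S\|_F\le\cosh(\alpha)\sqrt{m/n}$, and Lemma 1 gives the upper bound.

For the lower bound we construct scores that saturate (2) and (3) together.

**Lemma 4.** *Let $R(X_0)=1$, let $G\in\mathbb R^{m\times n}$ have $\gamma=\|G\|_{(2,\infty)}>0$, and let $\ell>\gamma/(2\alpha)$. There is a layer satisfying (2) and (3) with $g(X)=\lambda(X)G$, where $0\le\lambda\le1$ and $\lambda(X)=0$ whenever $\delta(X,X_0)\ge\ell$. With $p_i=\mathrm{softmax}(G_i)$, it satisfies*
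$$L_F(\mathrm{Att})^2\ge\sum_i\Big|Hp_i-\frac{2\alpha}{\gamma}X_0J_{p_i}G_i\Big|^2\qquad\text{whenever }\|H\|_F=1.$$
*If $\|G\|_\infty\le\alpha$, it also satisfies (1).*

*Proof.* Choose $0<\epsilon<\gamma$ with $\gamma+\epsilon\le2\alpha\ell$. Define
$$\psi(X)=\Big(\frac{\gamma+\epsilon}2-\alpha\,\delta(X,X_0)\Big)_+,\qquad\phi=\max\{\psi,\ 2\psi-\epsilon\},$$
$$c=\max\{\phi,\epsilon\}^{-1/2},\qquad\tilde g=c\,\phi\,G/\gamma.$$
Then $\lambda=\phi/\gamma$ has the stated range and support, which also gives the claim about (1). Moreover, $R\|\mathbf D\psi\|\le\alpha$ almost everywhere. We check (2) and (3) in three regions.

- On $\{\psi<\epsilon\}$, $c$ is constant and $\phi=\psi$, so both conditions hold.
- On $\{\psi>\epsilon\}$, we have $c=\phi^{-1/2}$, $\tilde g=\phi^{1/2}G/\gamma$ and $R\|\mathbf D\phi\|\le2\alpha$. Hence $R\|\mathbf D\tilde g\|\le\alpha\phi^{-1/2}=\alpha c$ and $R\|\mathbf Dc\|\,\|\tilde g\|_{(2,\infty)}\le\alpha\phi^{-1}=\alpha c^2$.
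- On $\{\psi=\epsilon\}$, both $c$ and $\tilde g$ are constant, so their derivatives vanish almost everywhere on this set.

Near $X_0$ we have $\phi=\gamma-2\alpha\,\delta(\cdot,X_0)$. Since $R$ is continuous and $R(X_0)=1$, we have $\delta(X_0+sH,X_0)=s+o(s)$ as $s\downarrow0$. Thus $g(X_0)=G$ and $\dot g=-2\alpha G/\gamma$. Formula (A1) completes the proof. ∎

Let $\sigma\in\{\pm1\}^n$ have $k=\lceil n/(1+e^{2\alpha})\rceil$ positive entries, and let $p=\mathrm{softmax}(\alpha\sigma)$. Apply Lemma 4 with $G_i=\alpha\sigma$ for all $i$, $X_0=-\nu\sigma^\top$ and $H=\nu p^\top/|p|$. Here $\gamma=\alpha\sqrt m$, and we obtain
$$L_F(\mathrm{Att})\ge\sqrt m\,|p|+2\alpha\,\mathrm{Var}_p(\sigma).$$
If $k=n/(1+e^{2\alpha})$, each sign has $p$-mass $1/2$. Then $\mathrm{Var}_p(\sigma)=1$ and
$$|p|^2=\frac1{4k}+\frac1{4(n-k)}=\frac{\cosh^2\alpha}{n},$$
which gives equality. For any fixed $\alpha$, both $\sqrt n|p|$ and $\mathrm{Var}_p(\sigma)$ are continuous functions of $k/n$, and $k/n\to1/(1+e^{2\alpha})$. This proves the last claim. ∎

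### A.4 Proof of Lemma 3

*Upper bound.* The metric is invariant under scaling and under permutations of the columns. We may therefore assume $R(X)=|x_1|=1$. Let $W=x_1\mathbf 1^\top-X$ and $D=\|W\|_F\le2\sqrt{n-1}$. If $D=0$, then $X$ is constant. Otherwise define, for $s\in\mathbb R$ and $r>0$,
$$Y(s,r)=X+s\,W/D+(r-1)\,x_1\mathbf e_1^\top.$$
The first column of $W$ is zero, so $W/D$ and $x_1\mathbf e_1^\top$ are orthonormal. The first column of $Y(s,r)$ is $rx_1$, so $R(Y(s,r))\ge r$.

The length element of $\delta$ on this half-plane is thus at most $\sqrt{ds^2+dr^2}/r$, which is the hyperbolic one. We have $Y(0,1)=X$ and $Y(D,1)=x_1\mathbf 1^\top$. The hyperbolic distance between $(0,1)$ and $(D,1)$ is
$$2\operatorname{arsinh}(D/2)\le2\operatorname{arsinh}\sqrt{n-1}=2T_n.$$

*Lower bound.* Let $Y$ be a path from $\nu\sigma^\top$ to a constant input, and let $Z=Y/\|Y\|_F$. Since $\|\dot Z\|_F\le\|\dot Y\|_F/\|Y\|_F$, the $\delta$-length of $Z$ is at most that of $Y$.

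Both endpoints of $Z$ have $R=n^{-1/2}$. Their inner product is at most $1/n$, so their Frobenius distance is at least $1$. Let $r$ be the maximum of $R$ along $Z$.

If $r\le1/\log n$, the $\delta$-length is at least $1/r\ge\log n$. Otherwise, since $R$ is $1$-Lipschitz, the length is at least the total variation of $\log R(Z)$. This variation is at least $2\log(r\sqrt n)\ge\log n-2\log\log n$. ∎

### A.5 Proof of Theorem 2

*Step 1: the coefficient $6$.* Given $X$, let $X'$ be the constant input provided by Lemma 3. The layer is unbiased, so each row of $g(X')$ is constant. Hence $t_i\le\|g_i(X)-g_i(X')\|_\infty$. Since $g$ is $2\alpha$-Lipschitz for $\delta$,
$$|\mathbf t|\le4\alpha T_n. \tag{A5}$$
Lemma 2 gives $\|S-\bar S\|_F\le|\mathbf t|/T_n\le4\alpha$. Lemma 1 then gives $L_F(\mathrm{Att}-\mathrm{Mean})\le6\alpha$.

*Step 2: reduction to one row.* Fix a point $X$ where (A3) holds, and a direction with $\|H\|_F=1$. If $\mathbf t=0$, Lemma 1 gives the bound $2\alpha$ at $X$, so assume $\mathbf t\ne0$. Put
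$$\alpha'=\alpha\,\frac{\log(4n)}{\log n},\qquad\tau_i=\frac{4\alpha't_i}{|\mathbf t|},\qquad b_i=\|B_i\|_\infty.$$
By (A5), $|\mathbf t|\le2\alpha'\log n$, and by (A3), $|\eta|\,|\mathbf t|\le\alpha$. Therefore
$$\sum_i\tau_i^2=16\alpha'^2,\qquad\sum_ib_i^2\le\alpha'^2,\qquad\tau_i\ge\frac{2t_i}{\log n},\qquad|\eta|\,t_i\le\frac{\tau_i}4. \tag{A6}$$
Let $F_i$ be the $i$-th column of $\mathbf D(\mathrm{Att}-\mathrm{Mean})_X(H)$, and let $\theta=2/(e\log n)$. We claim that, for some $r_i\in[0,\frac12]$,
$$|F_i|\le(1-r_i^2)\,\tau_i+4r_i(1-r_i)\,b_i+\theta\,\tau_i. \tag{A7}$$

*Step 3: proof of (A7).* We drop the index $i$. Up to an additive constant, the score row equals $2t\omega$ for some $\omega\in[0,1]^n$ with $\max_j\omega_j=1$. By (A1), (A3) and (A6),
$$|F|\le|p-\bar p|+\max_{z\in[-1,1]^n}\Big(|\mathrm{Cov}_p(z,B)|+\frac\tau2\,|\mathrm{Cov}_p(z,\omega)|\Big).$$
The maximized function is convex and even in $z$. Its maximum is therefore attained at a sign vector $z$ whose positive set $E$ has mass $p(E)=1-r$ with $r\le\frac12$. For this $z$,
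$$|\mathrm{Cov}_p(z,B)|\le b\,\mathbb E_p|z-\mathbb E_pz|=4r(1-r)\,b.$$
Let $a=\sum_{j\in E}p_j\omega_j\in[0,1-r]$ and $a'=\sum_{j\notin E}p_j\omega_j\in[0,r]$. Then
$$C:=\tfrac12|\mathrm{Cov}_p(z,\omega)|=|ra-(1-r)a'|\le r(1-r).$$
It remains to show that
$$|p-\bar p|+\tau C\le\tau(1-r^2+\theta). \tag{A8}$$

Suppose first that $t\le\frac12\log n$. By Lemma 2, the convexity of $\sinh$ and the bound $\sinh(\frac12\log n)\le\sqrt n/2$,
$$|p-\bar p|\le\frac t{\log n}\le\frac\tau2\le\tau(1-r).$$
Adding $\tau C\le\tau r(1-r)$ gives (A8).

Suppose now that $t>\frac12\log n$, so that $\tau\ge1$. Since $p_j\le e^{-2t(1-\omega_j)}$,
$$\sum_jp_j^2(1-\omega_j)^2\le\max_jp_j(1-\omega_j)^2\le\max_{s\ge0}s^2e^{-2ts}=(et)^{-2}\le\theta^2.$$
Also $\sum_jp_j^2\omega_j^2\le a^2+a'^2$. The triangle inequality gives
$$|p-\bar p|\le|p|\le\sqrt{a^2+a'^2}+\theta.$$
The function $\sqrt{a^2+a'^2}+|ra-(1-r)a'|$ is convex on $[0,1-r]\times[0,r]$. Its values at the four corners are
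$$0,\qquad1-r^2,\qquad2r-r^2,\qquad\sqrt{(1-r)^2+r^2}.$$
For $r\le\frac12$, each is at most $1-r^2$. For the last one, this follows from
$$(1-r^2)^2-(1-r)^2-r^2=2r(1-2r)+r^4\ge0.$$
Thus $|p-\bar p|+C\le1-r^2+\theta$. Since $\tau\ge1$, (A8) follows.

*Step 4: summation.* Let
$$f(r)=(1-r^2)^2+5r^2(1-r)^2=1+3r^2-10r^3+6r^4.$$
Then $f'(r)=6r(1-r)(1-4r)$, so $f\le f(\frac14)=\frac{135}{128}$ on $[0,1]$. By Cauchy–Schwarz,
$$\big((1-r^2)\tau+4r(1-r)b\big)^2\le f(r)\Big(\tau^2+\frac{16}5b^2\Big).$$
By (A6), the sum of the right-hand sides over all rows is at most
$$\frac{135}{128}\Big(16+\frac{16}5\Big)\alpha'^2=\frac{81}4\alpha'^2.$$
Hence (A7) gives
$$\Big(\sum_i|F_i|^2\Big)^{1/2}\le\Big(\frac92+4\theta\Big)\alpha'\le\Big(\frac92+\frac{9.2}{\log n}+\frac{4.1}{\log^2n}\Big)\alpha.$$
If $\log n\ge6$, this is at most $(\frac92+\frac{10}{\log n})\alpha$. If $\log n<6$, then $\kappa_n=6$. Together with Step 1, this proves the upper bound.

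*Step 5: the lower bound.* It suffices to treat large $n$. All $o(1)$ terms below are uniform in $d$, $m$ and $\alpha$ in the stated range.

Choose $E\subset\{2,\dots,n\}$ with $|E|=\lfloor n/2\rfloor$. Let $\sigma$ equal $1$ on $E$ and $-1$ elsewhere, and let $X_0=\nu\sigma^\top$. Define $t$ by $e^{2t}=3|E|\log n$, so that
$$\tfrac12\log n\le t=(\tfrac12+o(1))\log n\le\alpha.$$
Define $s\in\mathbb R^n$ by
$$s_1=t,\qquad s_j=-t+\log\log n\ \ (j\in E),\qquad s_j=-t\ \ \text{otherwise}.$$
Then $\|s\|_\infty=t$. Let $p=\mathrm{softmax}(s)$. The masses of $\{1\}$, of $E$ and of the remaining indices are in the ratio $3:1:O(1/\log n)$. On $\{1\}\cup E$ we have $s/t=-\sigma+o(1)$. Hence
$$p_1\to\tfrac34,\qquad\mathrm{Cov}_p(\sigma,s/t)\to-\tfrac34.$$

Let $\ell=\log n-2\log\log n$, and let $k$ be the largest integer strictly below $(2\alpha\ell/t)^2$. Then $k=(16-o(1))\alpha^2$ and $k\le16\alpha^2\le m$. Let $G$ have $k$ rows equal to $s$ and all other rows zero. Then $\|G\|_\infty\le\alpha$ and $\gamma=t\sqrt k<2\alpha\ell$.

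The layer given by Lemma 4 satisfies (1)–(3). By Lemma 3, its scores vanish on all constant inputs, so it is unbiased. Taking $H=\nu\mathbf e_1^\top$ gives
$$L_F(\mathrm{Att})\ge\sqrt k\,p_1-2\alpha\,\mathrm{Cov}_p(\sigma,s/t)=\Big(3+\frac32-o(1)\Big)\alpha.\qquad∎$$

### A.6 Proof of Theorem 3

If $X$ is a constant input, then $\mathrm{Att}(X+sH)-\mathrm{Att}(X)=sH\,S(X+sH)^\top$. Letting $s\to0$ and optimizing over $H$ gives $L_F(\mathrm{Att})\ge\|S(X)\|_*$. This proves the lower bound.

By (A4), $\|J_p\|_*\le\frac12$. As $J_p$ is positive semidefinite, $|J_pb|^2\le\frac12\mathrm{Var}_p(b)\le\frac12\|b\|_\infty^2$. The row-wise softmax is therefore $2^{-1/2}$-Lipschitz from the $(2,\infty)$-norm to the Frobenius norm. For any $X$, the constant input $X'$ of Lemma 3 satisfies
$$\|S(X)-S(X')\|_F\le2^{-1/2}\cdot2\alpha\cdot2T_n\le\sqrt2\,\alpha\log(4n).$$
Lemma 1 gives the upper bound. ∎

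### A.7 Proof of Theorem 4

*Upper bounds.* The denominator $N(X)$ is $\Lambda$-Lipschitz, and it dominates both $\Lambda R(X)$ and $\|\tilde g(X)\|_{(2,\infty)}$. As Dasoulas et al. (2021) observed, (2) and (3) follow with $c=N/\alpha$.

We also have $\|g\|_{(2,\infty)}\le\alpha$, so $|\mathbf t|\le\alpha$. The ratio $\tanh(T_n)/T_n$ decreases in $n$ and is below $0.81$ at $n=2$. By convexity, $\sinh t_i\le(t_i/\alpha)\sinh\alpha$. Lemma 2 therefore gives
$$\|S-\bar S\|_F\le\min\{0.81\,\alpha,\ \sinh(\alpha)/\sqrt n\}. \tag{A9}$$
Both upper bounds follow from Lemma 1, since $2.81<\sqrt8$.

*Lower bound.* Let $t=\alpha/\sqrt m$. Let $\sigma\in\{\pm1\}^n$ have $k=\lceil n/(1+e^{2t})\rceil$ positive entries, including $\sigma_1$, and let $p=\mathrm{softmax}(t\sigma)$. Then
$$\mathbb E_p\sigma=\frac{ke^t-(n-k)e^{-t}}{ke^t+(n-k)e^{-t}}.$$
The numerator lies in $[0,2\cosh t]$, and the denominator is at least $ne^{-t}$. Since $t\le\alpha$,
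$$\mathrm{Var}_p(\sigma)=1-O_\alpha(n^{-2}),\qquad p_1=O_\alpha(1/n). \tag{A10}$$

Let $X_0=-\nu\sigma^\top$ and $H=\nu\mathbf 1^\top/\sqrt n$. Define every row of $\tilde g$ by
$$\tilde g_i(X)=m^{-1/2}\big(\sigma+\langle X-X_0,H\rangle\,(2\mathbf e_1-\sigma)\big).$$
Then $\Lambda=1$. At $X_0+sH$ with $s\ge0$, we have $\|\tilde g\|_{(2,\infty)}=1+s\ge R$, so $N=1+s$. At $s=0$ this gives $g_i=t\sigma$ and $\dot g_i=2t(\mathbf e_1-\sigma)$.

By (A1), every column of the derivative equals
$$\big(n^{-1/2}+2t\,\mathrm{Cov}_p(\sigma,\sigma-\mathbf e_1)\big)\,\nu.$$
Since $|\mathrm{Cov}_p(\sigma,\mathbf e_1)|\le2p_1$, the lower bound follows from (A10). ∎

### A.8 Proof of Theorems 5 and 6

We treat both layers as $V\,\mathrm{softmax}(\alpha Q^\top K/c)^\top$.

- In the Transformer case, $c=\max\{uv,uw,vw\}$ and $H=(H_Q,H_K,H_V)$.
- In the linear case, $K=V=X$, $c=uv=uw$, $H_Q=0$ and $H_K=H_V=H$.

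In both cases $c\ge\max\{uv,uw\}$. Thus $\|g\|_{(2,\infty)}\le\alpha uv/c\le\alpha$, and (A9) holds.

The Transformer layer is continuous on the set $\{c=0\}$, which is a union of three proper subspaces. At points with $w=0$, this holds because every output has norm at most $w$. At the remaining points $u=v=0$, and nearby $\|g\|_\infty\le\alpha v/w\to0$. It therefore suffices to bound the derivative almost everywhere.

*Decomposition.* Let $\|H\|_F\le1$. Let $\bar h$ be the average column of $H_V$, and let $H_V^\circ=H_V-\bar h\mathbf 1^\top$. Then
$$\|H_V\|_F^2=n|\bar h|^2+\|H_V^\circ\|_F^2.$$
With $q_i$ the columns of $Q$, the $i$-th column of the derivative is
$$\bar h+H_V(p_i-\bar p)+\frac\alpha cVJ_{p_i}H_K^\top q_i+\frac\alpha cVJ_{p_i}K^\top\Big(\dot q_i-\frac{\dot c}cq_i\Big).$$
The first term is the derivative of $\mathrm{Mean}$. Let $E_1,E_2,E_3$ be the matrices formed by the other three terms. By (A9), (A2), (A4) and $\|p_i\|_\infty\le e^{2\alpha}/n$,
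$$\|E_1\|_F\le\min\Big\{\alpha,\frac{\sinh\alpha}{\sqrt n}\Big\}\|H_V\|_F,\qquad\|E_2\|_F\le\alpha\min\Big\{\frac1{\sqrt2},\frac{e^\alpha}{\sqrt n}\Big\}\|H_K\|_F. \tag{A11}$$
By (A2),
$$\|E_3\|_F\le\alpha Z,\qquad Z=\frac{vw}c\Big\|H_Q-\frac{\dot c}cQ\Big\|_F.$$

In the linear case, $Z=|\dot w|$. In the Transformer case, we claim that
$$Z\le\|H_Q\|_F+|\dot v|+|\dot w|.$$
Almost everywhere, $u,v,w$ are positive and distinct, which leaves three cases.

- If $u$ is smallest, then $c=vw$ and $Z\le\|H_Q\|_F+\frac uv|\dot v|+\frac uw|\dot w|$.
- If $w$ is smallest, then $c=uv$. The matrix $H_Q-(\dot u/u)Q$ is the projection of $H_Q$ orthogonal to $Q$. Hence $Z\le\frac wu\|H_Q\|_F+\frac wv|\dot v|$.
- If $v$ is smallest, exchange $v$ and $w$ in the previous case.

This proves the claim. We also have
$$|\dot v|\le\|H_K\|_F,\qquad|\dot w|\le R(H_V)\le\min\big\{\|H_V\|_F,\ \|H_V^\circ\|_F+n^{-1/2}\big\}.$$

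*Bounds linear in $\alpha$.* In the linear case,
$$\|E_1+E_2+E_3\|_F\le(2+2^{-1/2})\,\alpha<\sqrt8\,\alpha.$$
In the Transformer case, Cauchy–Schwarz gives
$$\|E_1+E_2+E_3\|_F\le\alpha\big(\|H_Q\|_F+(1+2^{-1/2})\|H_K\|_F+2\|H_V\|_F\big)\le\sqrt8\,\alpha,$$
because $1+(1+2^{-1/2})^2+4<8$.

*Sharp upper bounds.* Let $\chi=1$ in the linear case and $\chi=3$ in the Transformer case. Put $\Gamma=\sqrt{m/n+\chi\alpha^2}$. In the Transformer case, Cauchy–Schwarz gives
$$\sqrt m\,|\bar h|+\alpha Z\le\sqrt{\frac mn}\,\sqrt n|\bar h|+\alpha\big(\|H_Q\|_F+\|H_K\|_F+\|H_V^\circ\|_F\big)+\frac\alpha{\sqrt n}\le\Gamma+\frac\alpha{\sqrt n}.$$
In the linear case, the same chain holds without the terms in $H_Q$ and $H_K$. We add (A11) and use $\alpha+\sinh\alpha+\alpha e^\alpha\le3\alpha e^\alpha$. This gives $L_F(\mathrm{Att})\le\Gamma+3\alpha e^\alpha/\sqrt n$.

*Lower bounds.* Take $\sigma$ and $p$ as in (A10), and let
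$$q_i=-\nu/\sqrt m,\qquad K=V=-\nu\sigma^\top.$$
In the linear case, every $Q$ with equal columns has this form for some $\nu$, after a rescaling that does not change the layer. We have $u=v=w=c=1$ and $p_i=p$ for all $i$.

Let $\xi=\sqrt{m/n}/\Gamma$ and $\zeta=\alpha/\Gamma$, so that $\xi^2+\chi\zeta^2=1$. Set
$$H_V=\xi\,\nu\mathbf 1^\top/\sqrt n-\zeta\,\nu\mathbf e_1^\top.$$
In the Transformer case, also set $H_K=-\zeta\,\nu\mathbf e_1^\top$ and $H_Q=-\zeta Q$. Since $\|H_V\|_F^2\le\xi^2+\zeta^2$, we have $\|H\|_F\le1$. The decomposition and (A11) remain valid for the one-sided derivative in this direction.

The first column of $V$ shows that $\dot w\ge\zeta-n^{-1/2}$. In the linear case, $\dot c=\dot w$. In the Transformer case, $\dot v=\zeta$ and $\dot c\ge\dot v+\dot w$. In both cases, therefore,
$$\dot q_i-\dot c\,q_i=\mu\,\nu/\sqrt m\qquad\text{with }\mu\ge\chi\zeta-n^{-1/2}.$$
Moreover, $VJ_pK^\top=\mathrm{Var}_p(\sigma)\,\nu\nu^\top$ and $\bar h=(\xi/\sqrt n-\zeta/n)\,\nu$.

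Take the inner product of the derivative with the unit-norm matrix whose columns all equal $\nu/\sqrt m$. Bounding $E_1$ and $E_2$ by (A11), we obtain
$$L_F(\mathrm{Att})\ge\xi\sqrt{m/n}-\frac{\zeta\sqrt m}n+\alpha\mu\,\mathrm{Var}_p(\sigma)-O_\alpha(n^{-1/2}).$$
Finally, $\zeta\sqrt m/n\le\alpha/\sqrt n$ and $\xi\sqrt{m/n}+\chi\alpha\zeta=\Gamma$. By (A10), $L_F(\mathrm{Att})\ge\Gamma-O_\alpha(n^{-1/2})$. ∎

### A.9 Proof of Corollary 1

Write the graph layer as $XP^\top+F(X)$. The column $F_i$ depends only on $(x_j)_{j\in N_i}$. It vanishes if $|N_i|=1$, and otherwise it is $6\alpha$-Lipschitz by Theorem 2. Hence
$$\|F(X)-F(X')\|_F^2\le36\alpha^2\sum_i\sum_{j\in N_i}|x_j-x_j'|^2\le36\alpha^2\Delta\,\|X-X'\|_F^2.$$
For the layers of Theorems 4 and 5, the same argument applies with $\sqrt8$ in place of $6$.

For the last claim, let $N_i=\{1,\dots,n\}$ for every node, and use the same linear-score layer at each node. Then $\|P\|_*=1$, $\Delta=n$, and all outputs coincide. By Theorem 5 with $m=1$, the graph layer has Lipschitz constant
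$$\sqrt n\,\big(\alpha+O_\alpha(n^{-1/2})\big)=\alpha\sqrt\Delta+O_\alpha(1).\qquad∎$$
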